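# Entanglement Improves the Capacity of BPSK at Every SNR, under Strong Causally Known Interference and under Rayleigh Fading Known Only to the Transmitter

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao and Jafar constructed finite channels with causal CSIT (channel state information at the transmitter) whose capacity is improved by entanglement, and asked whether non-causal CSIT also allows an improvement. We show that both improvements occur on standard Gaussian channels. On the dirty tape channel with inputs $\pm a$, unit noise variance and strong interference, entanglement strictly increases the capacity at every SNR, and the power saving is unbounded as the rate approaches one bit. For $a\le 1/2$ we find the entanglement-assisted capacity exactly. It equals the capacity of a binary symmetric channel with crossover probability $\frac12(1-\max_\omega e^{-\omega^2/2}\sin a\omega)$. The same formula holds under the amplitude constraint $|X|\le a$ for $a\le 1/5$. Under an average power constraint, in contrast, the high-SNR shaping loss of 1.53 dB remains. For binary antipodal inputs over Rayleigh or Rician fading known only to the transmitter, entanglement strictly increases the capacity at every SNR, with causal as well as non-causal CSIT.

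## 1 Introduction

The capacities of a few Gaussian channel models serve as benchmarks for the design of communication systems. They are derived under the assumption that whatever the transmitter and receiver share in advance is classical. This paper asks whether these benchmarks change when the two terminals share quantum entanglement.

#### Entanglement-assisted Communication

For a memoryless point-to-point channel without state, neither entanglement [1] nor any other non-signaling resource [2] increases the capacity. Yao and Jafar [3] discovered that the answer changes when the channel has a state that the transmitter learns causally. Their first example is $Y=X+S \pmod 5$ with $X\in\{0,1\}$ and uniform $S$. Its classical capacity is 0.8 bits, and Bell pairs allow at least 0.834 bits.

#### The Search for an Advantage on Standard Channels

The channels in [3] were built to exhibit an advantage, as were the multiple access and relay channels in [4, 5, 6]. One would like to know whether the effect also appears on channels that were already being studied for other reasons. Two further issues are raised in [3]. Its Shannon capacity gains come from achievable rates with no matching converse, and it leaves open whether entanglement can help with non-causal CSIT.

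#### The Dirty Tape Channel

The main Gaussian example in the theory of channels with state [7, 8] is $Y=X+S+Z$, where the interference $S$ is known to the transmitter. With non-causal knowledge and an average power constraint, Gaussian interference costs nothing [9]. The causal version is called the *dirty tape* channel [10, 11]. Erez, Shamai and Zamir [11] showed that under strong interference and at high SNR, causality costs exactly the shaping loss of 1.53 dB. Finite constellations are studied in [12]. With binary phase shift keying (BPSK), the dirty tape channel is a real-valued counterpart of the modulo-5 example.

#### Connection to Prior Work

Dupuis [13] and Pereg [14] give capacity expressions for entanglement-assisted channels with state. These involve quantum systems of unbounded dimension, which makes them hard to evaluate. Our Lemma 1 is an expression of this kind, combined with the dithering argument of [11]. For finite alphabets, non-signaling assistance is as good as revealing the state to the receiver [15]. We know of no earlier classical point-to-point channel whose entanglement-assisted Shannon capacity exceeds its classical capacity and has been determined.

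Our BPSK scheme is a continuous version of the channel conversion in [3], whose measurements are those of the chained Bell inequalities [16]. Our converses use Frenkel's integral formula for relative entropy [17], as developed in [18, 19], together with a Hilbert space argument in the spirit of Tsirelson [20]. Majorants of the entropy function have been combined with Fourier analysis in work on the most informative Boolean function problem [21, 22]. The strict improvements come from a logarithmic divergence of the kind behind the Peierls instability in solids [23].

#### Overview of Results

Items 1–3 concern the dirty tape channel with strong interference.

1. We find the entanglement-assisted capacity exactly for BPSK with SNR at most $1/4$, and for amplitude-limited inputs with peak SNR at most $1/25$. One Bell pair per symbol achieves it. For BPSK at high SNR, the same scheme has the asymptotically smallest gap to one bit.
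2. For BPSK, entanglement strictly increases the capacity at every SNR. For each equally spaced PAM constellation, the power saving is unbounded as the rate approaches its maximum.
3. Under an average power constraint, entanglement recovers none of the high-SNR shaping loss.
4. For BPSK over Rayleigh or Rician fading known only to the transmitter, entanglement strictly increases the causal and non-causal capacities at every SNR. This answers the non-causal question of [3].
5. For symmetric binary-input channels with a continuous state, under the regularity conditions of Theorem 5, entanglement helps whenever causal CSIT does.

## 2 Problem Formulation

### 2.1 Notation

Logarithms are natural and rates are in nats. $H_b$ is the binary entropy function, $g(x)\triangleq\ln2-H_b(\frac{1+x}2)$, and $\varphi$ is the standard normal density. We write $\operatorname{avg}$ for the mean of a periodic function over one period.

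For a Hermitian matrix $M$, $M_+$ is its positive part and $\|M\|_1$ its trace norm. For $M\succeq0$, not necessarily of unit trace, $D(M\|\rho)\triangleq\operatorname{Tr}M(\ln M-\ln\rho)$. The Pauli matrices are $\sigma_x,\sigma_z$, and $\operatorname{tr}\triangleq\frac12\operatorname{Tr}$ on $2\times2$ matrices.

### 2.2 Communication over Gaussian channels with CSIT

The *dirty tape channel* is
$$Y=X+S+Z,\qquad Z\sim\mathcal N(0,1),$$
with $X$ in a compact set $\mathcal X\subset\mathbb R$. We consider BPSK, $\mathcal X=\{\pm a\}$, whose SNR is $a^2$; the amplitude constraint $\mathcal X=[-a,a]$; and $q$-PAM, $\mathcal X_{q,a}=\{a(2j-q+1):0\le j<q\}$. Theorem 3 instead imposes $\frac1n\sum_i\mathbb EX_i^2\le P$.

The *BPSK fading channel* is
$$Y=SX+Z,\qquad X\in\{\pm1\},\quad S\in\mathbb C,\quad Z\sim\mathcal{CN}(0,1).$$

In both models the states and noises are independent i.i.d. sequences, and the receiver is not told the state.

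### 2.3 Classical and entanglement-assisted coding schemes

We follow [3]. The message $W$ is uniform, and the terminals share a random variable $Q$. In a classical scheme with causal CSIT, $X_i$ is a function of $(W,Q,S^i)$, and the decoder sees $(Q,Y^n)$.

In an entanglement-assisted scheme the terminals also share a quantum system $AB$. The input $X_i$ is the outcome of an instrument on $A$ chosen according to $(W,Q,S^i,X^{i-1})$. The decoder measures $B$ according to $(Q,Y^n)$. The dimension of $B$ is finite but arbitrary. A separable infinite-dimensional $B$ gives nothing more, because the receiver can truncate it with an arbitrarily small effect on the error probability.

For non-causal CSIT, replace $S^i$ by $S^n$.

### 2.4 Rate and capacity

Capacity is the supremum of rates achievable with vanishing error probability. It is denoted $C^{\rm C}$ for classical schemes and $C^{\rm EA}$ for entanglement-assisted schemes. CSIT is causal unless the subscript "nc" appears.

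*Strong interference* means $S=tS_0$ with $t\to\infty$, where $S_0$ has a continuous density, for example a Gaussian one. The limit is described by the following objects.

**Definition 1 (Strategy).** A strategy of period $\Lambda$ consists of a density matrix $\rho\succ0$ and positive semidefinite matrix-valued measures $\rho(dx|s)$ on $\mathcal X$. These are measurable and $\Lambda$-periodic in $s$, and each has total mass $\rho$. The *value* of the strategy is
$$\operatorname{avg}D(\rho_y\|\rho),\qquad\text{where}\quad\rho_y\triangleq\int_{\mathbb R}\int_{\mathcal X}\varphi(y-s-x)\,\rho(dx|s)\,ds .$$
Let $\Gamma^{\rm EA}_\Lambda$ be the supremum of the value over all dimensions, and $\Gamma^{\rm C}_\Lambda$ the supremum in dimension one.

Note that $\operatorname{avg}\rho_y=\rho$. In dimension one we write $p(y)$ for $\rho_y$, and the value is $\operatorname{avg}p\ln p$.

**Lemma 1.** Let $\mathcal X$ be compact and $\bullet\in\{{\rm C},{\rm EA}\}$. As $t\to\infty$, the dirty tape capacity converges to
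$$C^\bullet(\mathcal X)\triangleq\sup_\Lambda\Gamma^\bullet_\Lambda=\lim_{\Lambda\to\infty}\Gamma^\bullet_\Lambda .$$
Under every interference distribution, the capacity is at least $C^\bullet(\mathcal X)$.

The proof is in Appendix A. Under the average power constraint, $C^\bullet(P)$ denotes the limit superior of the capacity as $t\to\infty$.

### 2.5 Known coding theorems

We use three published results.

* **(F1)** [7, 8] $C^{\rm C}_{\rm nc}\le\sup\,[I(U;Y)-I(U;S)]$ over conditional laws of $(U,X)$ given $S$. The same bound holds for $C^{\rm C}$ with $U$ independent of $S$. By quantization, $U$ may be taken finite.
* **(F2)** [24] For a finite-dimensional memoryless quantum channel from $A$ to $Y$ and any state of $AB$, the rate $I(B;Y)$ is achievable with entanglement assistance.
* **(F3)** [13] For a finite-alphabet channel with non-causal CSIT and any classical-quantum state of $(S,X,B)$ with the correct $S$-marginal, the rate $I(B;Y)-I(B;S)$ is achievable with entanglement assistance.

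## 3 Results

### 3.1 One Bell pair per symbol achieves the BPSK dirty tape capacity at low SNR

Define
$$\kappa(a)\triangleq\max_{\omega>0}e^{-\omega^2/2}\sin(a\omega),\qquad R(a)\triangleq g(\kappa(a)).$$

**Theorem 1 (Capacity).** For every $a>0$ and every interference distribution, $R(a)$ is achievable with inputs $\pm a$ and one Bell pair per channel use. Under strong interference the following hold.

1. $C^{\rm EA}(\{\pm a\})=R(a)$ for $a\le1/2$.
2. $C^{\rm EA}([-a,a])=R(a)$ for $a\le1/5$.
3. As $a\to\infty$,
$$\ln2-C^{\rm EA}(\{\pm a\})\ \sim\ \ln2-R(a)\ \sim\ \frac{\pi^2}{8}\,\frac{\ln a}{a^2}.$$

The proof is in Section 4. The transmitter measures its qubit at an angle proportional to $S$, and the receiver measures at an angle set in the same way by $Y$. Only the difference of the angles matters, so $S$ cancels although the receiver never learns it. The converses allow arbitrary entangled states and joint measurements across channel uses.

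### 3.2 The dirty tape capacity is improved by entanglement assistance

**Theorem 2 (Advantage).** Under strong interference the following hold.

1. $C^{\rm EA}(\{\pm a\})>C^{\rm C}(\{\pm a\})$ for every $a>0$.
2. For both $\mathcal X=\{\pm a\}$ and $\mathcal X=[-a,a]$, $\ \liminf_{a\to0}C^{\rm EA}(\mathcal X)/C^{\rm C}(\mathcal X)\ge10/9$.
3. For fixed $q\ge2$, as $a\to\infty$,
$$\ln q-C^{\rm C}(\mathcal X_{q,a})=\Theta(1/a),\qquad \ln q-C^{\rm EA}(\mathcal X_{q,a})=O(a^{-2}\ln a).$$

The proof is in Section 5. By Lemma 1, the strict inequality in part 1 also holds for Gaussian interference of every sufficiently large finite variance, depending on $a$. Part 3 has the following immediate consequence.

**Corollary 1 (Unbounded power saving).** To achieve rate $\ln q-\epsilon$ with $q$-PAM under strong interference, classical schemes need an SNR of order $\epsilon^{-2}$ as $\epsilon\to0$. With entanglement, $O(\epsilon^{-1}\ln\epsilon^{-1})$ suffices.

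The form of the input constraint matters.

**Theorem 3 (Average power).** Under strong interference, as $P\to\infty$, both $C^{\rm C}(P)$ and $C^{\rm EA}(P)$ equal
$$\tfrac12\ln(1+P)-\tfrac12\ln\tfrac{2\pi e}{12}+o(1).$$

The classical statement is from [11]. The entanglement-assisted converse is proved in Appendix C.

### 3.3 Fading capacity is improved with both causal and non-causal CSIT

**Theorem 4 (Fading).** Consider the BPSK fading channel with $\mathbb E|S|^2<\infty$. Suppose that the law of $S$ is at least a positive multiple of some rotation-invariant probability measure on $\mathbb C\setminus\{0\}$. Then
$$C^{\rm EA}>C^{\rm C}\qquad\text{and}\qquad C^{\rm EA}_{\rm nc}>C^{\rm C}_{\rm nc}.$$

The hypothesis covers Rayleigh, Rician and uniform phase fading at every positive SNR.

A good classical encoder switches abruptly between its two inputs as the state crosses a boundary. With entanglement, the switch can be replaced by a continuous rotation of a measurement. A perturbation of size $\delta$ then gains order $\delta^2\ln(1/\delta)$ and costs only order $\delta^2$. This argument does not require the value of the classical capacity, and it applies beyond Gaussian noise.

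Call a channel $\mathsf N$ with inputs $\pm1$ *symmetric* if $\mathsf N(\bar y|x,s)=\mathsf N(y|-x,s)$ for a fixed involution $y\mapsto\bar y$ of the outputs.

**Theorem 5 (Symmetric channels).** Let $\mathsf N$ be symmetric with a finite output alphabet, and let the state take values in $[0,1]^d$ with a density bounded away from zero. Suppose that $\mathsf N(y|x,s)$ is positive and Lipschitz in $s$, and that $\mathsf N(\cdot|1,s)\ne\mathsf N(\cdot|-1,s)$ for every $s$. If $C^{\rm C}$ exceeds the capacity without CSIT, then $C^{\rm EA}>C^{\rm C}$.

Theorems 4 and 5 are proved in Section 6.

## 4 Proof of Theorem 1

Write $\kappa=\kappa(a)$, and let $\omega_0\in(0,\pi/2a)$ attain the maximum. Then $|\sin(a\omega)|e^{-\omega^2/2}\le\kappa$ for all real $\omega$.

### 4.1 Achievable rate by entanglement assistance

**[Channel conversion]** Let $O(\theta)=\sigma_z\cos\theta+\sigma_x\sin\theta$. The terminals share $(|00\rangle+|11\rangle)/\sqrt2$. To send $X'\in\{\pm1\}$, the transmitter measures $O(\omega_0S)$, obtains $U\in\{\pm1\}$, and transmits $X=aX'U$. The receiver measures $O(\omega_0Y-\pi/2)$ and obtains $Y'\in\{\pm1\}$.

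**[Analysis]** After the first measurement, the receiver's qubit is in the state $\frac12(I+U\,O(\omega_0S))$. Hence
$$\mathbb E[Y'\mid X',U,S,Z]=U\cos\big(\omega_0(Y-S)-\tfrac\pi2\big)=U\sin\big(\omega_0(aX'U+Z)\big).$$
Averaging over $Z$ gives $\kappa X'$, whatever the values of $U$ and $S$. Thus $X'\to Y'$ is a memoryless binary symmetric channel with crossover probability $(1-\kappa)/2$, and its capacity is $R(a)$.

### 4.2 A scalar representation of relative entropy

Fix a density matrix $\rho\succ0$. The Kubo–Mori inner product is
$$\langle M,N\rangle\triangleq\operatorname{Tr}M^\dagger\mathcal J(N),\qquad\mathcal J(N)\triangleq\int_0^\infty(\rho+r)^{-1}N(\rho+r)^{-1}dr .$$
Denote its norm by $\|\cdot\|_\rho$. The map $\mathcal J$ preserves positivity and sends $\rho$ to $I$. So for Hermitian $M,G$ we have $\langle\rho,G\rangle=\operatorname{Tr}G$, and
$$-\rho\preceq G\preceq\rho\quad\Longrightarrow\quad\langle M,G\rangle\le\|M\|_1\ \text{ and }\ \|G\|_\rho^2\le\|G\|_1\le1.\tag{1}$$

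For Hermitian $M$, the function $t\mapsto\operatorname{Tr}(M-t\rho)_+$ is convex. It equals $\operatorname{Tr}M-t$ for very negative $t$ and vanishes for large $t$. Therefore there is a bounded random variable $\xi_M$, unique in law, with
$$\mathbb E(\xi_M-t)_+=\operatorname{Tr}(M-t\rho)_+\quad\text{for all }t\in\mathbb R.$$
The next lemma collects known properties of this construction [17, 18, 19].

**Lemma 2.**

(a) $\mathbb E\xi_M=\operatorname{Tr}M$ and $\mathbb E|\xi_M-t|=\|M-t\rho\|_1$. The variable $\xi_{c\rho+c'M}$ has the law of $c+c'\xi_M$. If $c\rho\preceq M\preceq c'\rho$, then $\xi_M\in[c,c']$.

(b) $D(M\|\rho)=\mathbb E\,\xi_M\ln\xi_M$ if $M\succeq0$. For all Hermitian $M$, $\|M\|_\rho^2=\mathbb E\xi_M^2$.

(c) $\mathbb Ef(\xi_M)\le\operatorname{Tr}\rho f(\rho^{-1/2}M\rho^{-1/2})$ for continuous convex $f$.

*Proof.* Part (a) follows from the definition. For unit-trace $M$, the first identity in (b) is Frenkel's formula [17], in the form given by [19, Eq. (14) and Lemma 2.2]. Scaling extends it to all $M\succeq0$. The second identity follows by applying the first to $\rho+\epsilon M$ and comparing the terms of order $\epsilon^2$.

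For (c), let $T=\rho^{-1/2}M\rho^{-1/2}$. Then $M-t\rho\preceq\rho^{1/2}(T-t)_+\rho^{1/2}$, which proves the claim for $f(x)=(x-t)_+$. Equality holds for affine $f$, and the general case follows by positive combinations and limits. ∎

### 4.3 Converse for BPSK with $a\le1/2$

Fix a strategy, and let $A_s=\rho(\{a\}|s)-\rho(\{-a\}|s)$, so that $-\rho\preceq A_s\preceq\rho$. Then
$$\rho_y=\rho+\Delta_y,\qquad\Delta=k*A,\qquad k(y)\triangleq\tfrac12[\varphi(y-a)-\varphi(y+a)].\tag{2}$$
Convolution with $k$ has Fourier multiplier $-i\sin(a\omega)e^{-\omega^2/2}$. Let $\hat A_\omega$, for $\omega\in\frac{2\pi}\Lambda\mathbb Z$, be the Fourier coefficients of $A$, and put $e_\omega=\|\hat A_\omega\|_\rho^2$. By Parseval's identity and (1),
$$\sum_\omega e_\omega=\operatorname{avg}\|A_s\|_\rho^2\le1.$$

Let $\tau=\int|k|=\Pr(|Z|\le a)$. Then $-\tau\rho\preceq\Delta_y\preceq\tau\rho$. For $a\le1/2$ we have $\tau\le0.383$ and $\kappa\le a/\sqrt e\le0.3033$.

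**[A majorant]** Put $\eta(x)=(1+x)\ln(1+x)$ and $\lambda=\operatorname{artanh}\kappa\ge\kappa$. Let $x\ge-\tau$ and $c=\pm\kappa$. Since $\eta''(x)=1/(1+x)$ is convex and decreasing,
$$\int_0^1(1-r)\,\eta''\big(c+r(x-c)\big)\,dr\le\frac1{3(1-\kappa)}+\frac1{6(1-\tau)}<\frac34\le\frac{3\lambda}{4\kappa}.$$
By Taylor's formula, $\eta(x)$ lies below both parabolas
$$\eta(c)+\eta'(c)(x-c)+\frac{3\lambda}{4\kappa}(x-c)^2,\qquad c=\pm\kappa.$$
The minimum of two numbers is their mean minus half their distance. Also, $\eta(\kappa)+\eta(-\kappa)=2g(\kappa)$ and $\eta'(\kappa)-\eta'(-\kappa)=2\lambda$. Hence there are constants $c_1,t_0$, depending only on $a$, such that
$$\eta(x)\le g(\kappa)-\frac{\lambda\kappa}4+\frac{3\lambda}{4\kappa}x^2-\frac\lambda2|x-t_0|+c_1x\qquad(x\ge-\tau).$$
Substituting $x=\xi_{\Delta_y}$ and using Lemma 2 gives
$$D(\rho_y\|\rho)\le g(\kappa)-\frac{\lambda\kappa}4+\frac{3\lambda}{4\kappa}\|\Delta_y\|_\rho^2-\frac\lambda2\|\Delta_y-t_0\rho\|_1+c_1\operatorname{Tr}\Delta_y.\tag{3}$$

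**[Fourier analysis]** Let $b=\pi/(2\omega_0)$ and $G_y=\frac12(A_{y-b}-A_{y+b})$. Then $-\rho\preceq G_y\preceq\rho$, so (1) gives
$$\|\Delta_y-t_0\rho\|_1\ge\langle\Delta_y,G_y\rangle-t_0\operatorname{Tr}G_y.$$
Both $\Delta$ and $G$ have average zero. Define
$$u(\omega)=\kappa^{-1}e^{-\omega^2/2}\sin(a\omega),\qquad v(\omega)=\sin(b\omega).$$
The multipliers taking $A$ to $\Delta$ and $G$ are $-i\kappa u$ and $-iv$. Averaging (3) therefore yields
$$\operatorname{avg}D(\rho_y\|\rho)\le g(\kappa)-\frac{\lambda\kappa}4\Big(1-\sum_\omega(3u^2-2uv)\,e_\omega\Big).$$

**Lemma 3.** If $0<a\le1/2$, then $3u(\omega)^2-2u(\omega)v(\omega)\le1$ for all real $\omega$.

This elementary inequality is proved in Appendix B. It gives
$$\operatorname{avg}D(\rho_y\|\rho)\le R(a)-\frac{\kappa^2}4\big(1-\operatorname{avg}\|A_s\|_\rho^2\big)\le R(a).\tag{4}$$
Part 1 now follows from Lemma 1. ∎

### 4.4 Converse for the amplitude constraint with $a\le1/5$

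Fix a strategy on $[-a,a]$, and put
$$\nu=\operatorname{avg}_s\int(1-x^2/a^2)\operatorname{Tr}\rho(dx|s).$$
Round $x$ to $\pm a$ with probabilities $(a\pm x)/2a$. This gives a BPSK strategy with outputs $\tilde\rho_y$ and with $A_s=\int(x/a)\rho(dx|s)$.

We have $\operatorname{Tr}(A_s-t\rho)_+\le\int(x/a-t)_+\operatorname{Tr}\rho(dx|s)$ for all $t$. As in Lemma 2(c), this comparison extends to convex functions, so $\operatorname{avg}\|A_s\|_\rho^2\le1-\nu$. Since $\kappa\ge e^{-1/2}\sin a\ge0.6a$, (4) gives
$$\operatorname{avg}D(\tilde\rho_y\|\rho)\le R(a)-0.09\,a^2\nu.\tag{5}$$

Rounding replaces $\varphi(\cdot-x)$ by its linear interpolation between $x=-a$ and $x=a$. The $L^1$ error is at most $\frac12(a^2-x^2)\int|\varphi''|=2\varphi(1)(a^2-x^2)$. Hence
$$\operatorname{avg}\|\rho_y-\tilde\rho_y\|_1\le2\varphi(1)a^2\nu.$$

Integrating the minimum and maximum of $\varphi(y-s-x)$ over $|x|\le a$ shows that $(1-\tau')\rho\preceq\rho_y\preceq(1+\tau')\rho$, where $\tau'=2a\varphi(0)\le0.16$. The logarithm is operator monotone, so $\ln\rho_y-\ln\rho$ is within $\operatorname{artanh}\tau'$ of $\frac12\ln(1-\tau'^2)I$ in operator norm. Convexity of $D(\cdot\|\rho)$ and $\operatorname{avg}\operatorname{Tr}(\rho_y-\tilde\rho_y)=0$ now give
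$$\begin{aligned}\operatorname{avg}\big[D(\rho_y\|\rho)-D(\tilde\rho_y\|\rho)\big]&\le\operatorname{avg}\operatorname{Tr}(\rho_y-\tilde\rho_y)(\ln\rho_y-\ln\rho)\\&\le2\varphi(1)\operatorname{artanh}(0.16)\,a^2\nu\le0.08\,a^2\nu.\end{aligned}$$
Adding (5) proves part 2. ∎

### 4.5 High SNR

Taking $\omega=\pi/2a$ gives $\kappa\ge e^{-\pi^2/(8a^2)}$. Hence $\ln2-R(a)\le(1+o(1))\frac{\pi^2}8a^{-2}\ln a$.

For the converse, fix a BPSK strategy with value $\ln2-\epsilon$. We may assume $\epsilon\le2a^{-2}\ln a$. All $o(1)$ terms below are uniform over such strategies. Put $F=\varphi*A$, so that $\Delta_y=\frac12(F_{y-a}-F_{y+a})$. We bound the derivative $F'$ from below and from above.

**[Lower bound]** On $[-1,1]$ we have $\eta(x)\le(1+x)\ln2-\frac12(1-x^2)$. Lemma 2 therefore gives $\operatorname{avg}\|\Delta_y\|_\rho^2\ge1-2\epsilon$, and hence
$$\sum_\omega\cos^2(a\omega)\,e_\omega\le2\epsilon.\tag{6}$$
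Now let $G_y=-\frac12\int_{-a}^a\Delta_{y+r}\,dr$. Since $\Delta_y=-\frac12\int_{-a}^aF'_{y+r}\,dr$,
$$\operatorname{avg}\langle F'_y,G_y\rangle=\operatorname{avg}\|\Delta_y\|_\rho^2\ge1-2\epsilon,\qquad-a\rho\preceq G_y\preceq a\rho.\tag{7}$$
By (6), for each fixed $\gamma>0$ the frequencies with $|a\omega|\le\frac\pi2-\gamma$ carry total weight $o(1)$. Also $\sin^4x/x^2\le\min\{1,x^{-2}\}$. Thus
$$\operatorname{avg}\|G_y\|_\rho^2\le\sum_{\omega\neq0}\frac{\sin^4(a\omega)}{\omega^2}e_\omega\le a^2\Big(\frac4{\pi^2}+o(1)\Big).\tag{8}$$

**[Upper bound]** The matrix $\rho_y$ is the midpoint of $\rho+F_{y-a}$ and $\rho-F_{y+a}$. By convexity and Lemma 2, the value is at most $\operatorname{avg}\mathbb Eg(\xi_{F_y})$.

In the rest of this proof, a tilde denotes multiplication by $\rho^{-1/2}$ on both sides. Put $T_y=\tilde F'_y$. Then $\tilde F_y=\mathbb E\tilde A_{y+Z}$ and $T_y=\mathbb E[Z\tilde A_{y+Z}]$. Bessel's inequality for the orthonormal pair $1,Z$ gives
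$$\tilde F_y^2+T_y^2\preceq\mathbb E\tilde A_{y+Z}^2\preceq I.$$

The function $\chi(r)=\frac r4\ln(1+\frac1r)=\frac14\int_0^1\frac r{r+t}dt$ is operator monotone. For $p\le\frac12$ we have $H_b(p)\ge p\ln\frac1p\ge\chi(4p(1-p))$, that is, $\ln2-g(x)\ge\chi(1-x^2)$. With Lemma 2(c), these facts give
$$\epsilon\ge\operatorname{avg}\operatorname{Tr}\rho\big(\ln2-g(\tilde F_y)\big)\ge\operatorname{avg}\operatorname{Tr}\rho\,\chi(T_y^2).$$

Let $\ell=(\ln a)^2$. Split $T_y=T_{1,y}+T_{2,y}$ into its spectral parts with absolute value at most $\ell/a$ and greater than $\ell/a$. On the first range, $\chi(t^2)\ge\frac12t^2\ln(a/\ell)$. On the second, $|t|\le1$ gives $\chi(t^2)\ge\ell|t|/(6a)$. Therefore
$$\operatorname{avg}\operatorname{Tr}\rho T_{1,y}^2\le\frac{2\epsilon}{\ln(a/\ell)},\qquad\operatorname{avg}\operatorname{Tr}\rho|T_{2,y}|\le\frac{6a\epsilon}\ell.$$
By Lemma 2(c), these bound the averages of $\|\rho^{1/2}T_{1,y}\rho^{1/2}\|_\rho^2$ and $\|\rho^{1/2}T_{2,y}\rho^{1/2}\|_1$, respectively.

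Insert this splitting into (7). Use Cauchy–Schwarz and (8) for the first part, and (1) for the second. We obtain
$$1-2\epsilon\le a\Big(\frac2\pi+o(1)\Big)\sqrt{\frac{2\epsilon}{\ln(a/\ell)}}+\frac{6a^2\epsilon}\ell.$$
The last term is $o(1)$. Hence $\epsilon\ge(1-o(1))\frac{\pi^2}8a^{-2}\ln a$, which proves part 3. ∎

## 5 Proof of Theorem 2

### 5.1 Strict improvement at every SNR

Fix $a$ and write $C=C^{\rm C}(\{\pm a\})$. This is positive, because any strategy with nonconstant $p$ has positive value. In this subsection, $c$ and $K$ denote positive constants depending only on $a$, which may change from line to line.

Take a classical strategy $p=1+k*f$, with $|f|\le1$, whose value $I_f$ is at least $C/2$. Put
$$L=\ln p,\qquad h(s)=\int k(y-s)L(y)\,dy.$$
Then
$$I_f=\operatorname{avg}L+\operatorname{avg}fh\le\operatorname{avg}L+\operatorname{avg}|h|.\tag{9}$$
Since $\operatorname{avg}L\le0$, we have $\operatorname{avg}|h|\ge C/2$.

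The bound $|p-1|\le\tau<1$ shows that $L,h,h',h''$ are bounded by $K$. Also, $k$ is the derivative of an integrable function, so $|\int_Jh|\le K$ for every interval $J$.

**[Many switching points]** Call a zero of $h$ *rising* if $h'\ge0$ there, and *falling* if $h'\le0$. An interval that lacks one of the two types contains at most one zero, so the integral of $|h|$ over it is at most $2K$.

Take the period $\Lambda$ to be a large multiple of $8K/C$, and divide it into intervals of that length. The intervals lacking a type contribute at most $C/4$ to $\operatorname{avg}|h|$. Hence a fraction at least $C/4K$ of the intervals contain both types.

Choose a bounded function $b$, supported in $[-1,1]$, such that $m(s)=\int k(y-s)b(y)dy$ satisfies $m(0)=2$. The function $m$ is continuous and has Gaussian tails. So there is $d\ge2$, depending only on $a$, such that every $d$-separated set $\mathcal P$ satisfies
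$$\sum_{t\in\mathcal P}m(s-t)\ge1\quad\text{whenever }\operatorname{dist}(s,\mathcal P)\le1/d.\tag{10}$$
After discarding zeros, we have periodic $d$-separated sets $\mathcal U$ of rising zeros and $\mathcal D$ of falling zeros. Each has at least $c\Lambda$ points per period.

Let $\delta>0$ be small. Averaging over shifts $\theta$ gives a shift for which
$$\mathcal P=\{t\in\mathcal U:\operatorname{dist}(t,\mathcal D+\theta)\le\delta\}$$
has $n_{\mathcal P}\ge c\delta\Lambda$ points per period.

**[Coupling two shifts]** Let $L_1=L$ and $L_2=L(\cdot-\theta)$, and define $h_1,h_2$ likewise. Set
$$\mathbf L(y)=\operatorname{diag}(L_1,L_2)+\delta\sum_{t\in\mathcal P}b(y-t)\,\sigma_x,$$
$$\mathbf H(s)=\int k(y-s)\mathbf L(y)\,dy=\operatorname{diag}(h_1,h_2)+\delta\sum_{t\in\mathcal P}m(s-t)\,\sigma_x.$$
Use the qubit strategy $\rho=I/2$, $A_s=\frac12\operatorname{sgn}\mathbf H(s)$. With $N_y=2\rho_y$, Klein's inequality gives
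$$D(\rho_y\|\rho)=\operatorname{tr}N_y\ln N_y\ge\operatorname{tr}\big(N_y\mathbf L+N_y-e^{\mathbf L}\big).$$
By (2), the value is therefore at least
$$\operatorname{avg}L+\operatorname{avg}\operatorname{tr}|\mathbf H|+1-\operatorname{avg}\operatorname{tr}e^{\mathbf L}.\tag{11}$$

The Golden–Thompson inequality bounds $\operatorname{tr}e^{\mathbf L}$ by $\frac12(e^{L_1}+e^{L_2})\cosh\big(\delta\sum_tb(y-t)\big)$. Hence
$$\operatorname{avg}\operatorname{tr}e^{\mathbf L}\le1+K\delta^2n_{\mathcal P}/\Lambda.\tag{12}$$

We have $\operatorname{Tr}|\mathbf H|\ge|h_1|+|h_2|$ everywhere. For $t\in\mathcal P$ and $\delta\le r\le\delta^{3/4}$, Taylor's theorem gives
$$h_1(t+r)=\alpha_1r+O(\delta^{3/2}),\qquad h_2(t+r)=-\alpha_2(r-r_0)+O(\delta^{3/2}),$$
where $0\le\alpha_1,\alpha_2\le K$ and $|r_0|\le\delta$. The first linear term is nonnegative and the second is nonpositive. Let $w\in[0,3Kr]$ be their difference.

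The trace norm of $\mathbf H$ is at least the gap between its eigenvalues. By (10), at $s=t+r$,
$$\operatorname{Tr}|\mathbf H|-|h_1|-|h_2|\ge\sqrt{w^2+4\delta^2}-w-O(\delta^{3/2})\ge\frac{c\delta^2}r-O(\delta^{3/2}).$$
The integral over $r$ is at least $c\delta^2\ln(1/\delta)-O(\delta^{9/4})$, and these intervals are disjoint for distinct $t$. Combining this with (9), (11), (12) and Lemma 1 gives
$$C^{\rm EA}(\{\pm a\})\ge I_f+\frac{n_{\mathcal P}}\Lambda\,\delta^2\Big(c\ln\frac1\delta-K\Big).$$
Fix $\delta$, depending only on $a$, so that the bracket is at least 1. The improvement is then at least $c\delta^3$, independently of $f$ and $\Lambda$. By Lemma 1 we may let $I_f\to C$, which proves part 1. ∎

### 5.2 Low SNR

We have $R(a)\sim a^2/(2e)$. It therefore suffices to show that $C^{\rm C}([-a,a])\le(0.9+o(1))\,a^2/(2e)$.

For $|x|\le a$,
$$\varphi(y-x)=\frac{\varphi(y-a)+\varphi(y+a)}2-\frac12\int_{-a}^a\operatorname{sgn}(x-r)\,\varphi'(y-r)\,dr.$$
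So every classical strategy has $p=1-a\,\varphi'*f$, where
$$f(t)=\frac1{2a}\int_{-a}^a\mathbb E[\operatorname{sgn}(X-r)\mid S=t-r]\,dr\in[-1,1].$$
Uniformly over strategies, the value is
$$(1+O(a))\,\frac{a^2}{2e}\sum_\omega\omega^2e^{1-\omega^2}|\hat f_\omega|^2.\tag{13}$$

Let $N\sim\mathcal N(0,3/2)$. Since $f$ is real, the Fourier series of $|\cos|$ gives
$$\big|\mathbb E\,e^{iN}f(y-N)\big|\le\max_\theta\mathbb E|\cos(N+\theta)|\le\frac2\pi\Big(1+\frac23e^{-3}+\frac13e^{-12}\Big)<0.658.$$
Parseval's identity and $|\hat f_\omega|=|\hat f_{-\omega}|$ then imply
$$\sum_\omega e^{-\frac32(|\omega|-1)^2}|\hat f_\omega|^2\le2(0.658)^2<0.866.$$
For $|\omega|\le5/2$, inequality (16) of Appendix B gives $\omega^2e^{1-\omega^2}\le e^{-\frac32(|\omega|-1)^2}$. For $|\omega|>5/2$, we have $\omega^2e^{1-\omega^2}<0.033$. The sum in (13) is therefore less than $0.9$, which proves part 2. ∎

### 5.3 PAM at high SNR

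**[Classical capacity]** A classical strategy has $p=\varphi*n$, where
$$n(t)=\sum_x\Pr(X=x\mid S=t-x)\in[0,q].$$
Thus $0\le p\le q$ and $|p'|\le q$. The gap between $\ln q$ and the value is $\operatorname{avg}p\ln(q/p)$, whose integrand is nonnegative.

Since $|Y-S|\le qa+|Z|$, every interval $J$ satisfies $\big|\int_Jp-|J|\big|\le2(qa+1)$. An interval of length $8(qa+1)$ therefore contains a point where $p\in[\frac34,\frac54]$. It then contains a subinterval of length $1/(4q)$ on which $p\in[\frac12,\frac32]$. There $p\ln(q/p)\ge\frac12\ln\frac43$. So the gap is at least $c_q/(a+1)$, for a constant $c_q>0$.

Conversely, choose $x$ so that $s+x\in[0,2a)$ modulo $2qa$, as in Tomlinson–Harashima precoding (see [11]). Then $n$ takes only the values $0$ and $q$, and has two jumps per period. The integrand decays at a Gaussian rate away from the jumps, so the gap is $O(1/a)$.

**[Entanglement assistance]** Let
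$$|\psi_t\rangle=q^{-1/2}\sum_{j=0}^{q-1}e^{i\pi jt/(qa)}|j\rangle.$$
For each $s$, the vectors $|\psi_{s+x}\rangle$ with $x\in\mathcal X_{q,a}$ form an orthonormal basis. Hence $\rho=I/q$ and $\rho(\{x\}|s)=|\psi_{s+x}\rangle\langle\psi_{s+x}|/q$ define a strategy of period $2qa$.

Here $\rho_y=\mathbb E|\psi_{y-Z}\rangle\langle\psi_{y-Z}|$, and $\ln q-D(\rho_y\|\rho)$ is the entropy of $\rho_y$. The inequality $\cos t\ge1-t^2/2$ gives $|\langle\psi_y|\psi_{y-z}\rangle|^2\ge1-\pi^2z^2/(12a^2)$. So $\rho_y$ has an eigenvalue at least $1-a^{-2}$, and its entropy is $O(a^{-2}\ln a)$. This proves part 3. ∎

## 6 Proof of Theorems 4 and 5

### 6.1 Achievable rate by entanglement assistance

The fading channel is symmetric with $\bar y=-y$. For either theorem, let $\mathsf Q$ be the output density under a uniform input independent of the state. It is invariant under the involution. The words *odd* and *even* refer to this involution.

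Let $V$ be a finite random variable, jointly distributed with $S$. Let $\ell_v$ be real functions with $\mathbb E_{\mathsf Q}e^{\ell_v}=1$, and let $L_v$ be the odd part of $\ell_v$. Let $b$ be an odd complex-valued function. In the fading case, assume that $|\ell_v|$ and $|b|^2$ grow at most quadratically. Define
$$\psi_v(s)=\max_x\mathbb E[\ell_v(Y)|x,s],\qquad h_v(s)=\mathbb E[L_v(Y)|1,s],\qquad m(s)=\mathbb E[b(Y)|1,s].$$

**Lemma 4.** For every $\delta\ge0$, the rate
$$\mathbb E\psi_V(S)-I(V;S)+\mathbb E\Big[\sqrt{h_V(S)^2+\delta^2|m(S)|^2}-|h_V(S)|\Big]-\frac{\delta^2}2\mathbb E_{\mathsf Q}|b|^2\tag{14}$$
is achievable with entanglement and non-causal CSIT. If $V$ is independent of $S$, causal CSIT suffices.

*Proof.* Put
$$\mathbf K_v(y)=\begin{pmatrix}L_v(y)&\delta b(y)\\ \delta b(y)^*&-L_v(y)\end{pmatrix},\qquad\mathbf H_v(s)=\mathbb E[\mathbf K_v(Y)|1,s].$$
Let $O_{v,s}=\operatorname{sgn}\mathbf H_v(s)$. Where $\mathbf H_v(s)=0$, take either of $\pm\sigma_z$.

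The transmitter measures $O_{V,S}^\top$ on half of a Bell pair and sends the outcome $X$. This outcome is uniform given $(V,S)$, so $Y\sim\mathsf Q$. The receiver's qubit $B$ is left in the state $\frac12(I+XO_{V,S})$. It is maximally mixed given $(V,S)$, so $I(VB;S)=I(V;S)$.

Define
$$\mathbf L_v=\big(\ell_v-L_v-\tfrac12\delta^2|b|^2\big)I+\mathbf K_v.$$
The derivative of $\ln\cosh\sqrt t$ is at most $1/2$. Hence $\operatorname{tr}e^{\mathbf L_v(y)}\le\frac12(e^{\ell_v(y)}+e^{\ell_v(\bar y)})$, and so $\mathbb E_{\mathsf Q}\operatorname{tr}e^{\mathbf L_v}\le1$. The Gibbs variational inequality and the oddness of $\mathbf K_v$ give
$$\begin{aligned}I(VB;Y)&\ge\mathbb E\operatorname{tr}\big[(I+XO_{V,S})\mathbf L_V(Y)\big]\\&=\mathbb E(\ell_V-L_V)(Y)+\mathbb E\sqrt{h_V(S)^2+\delta^2|m(S)|^2}-\frac{\delta^2}2\mathbb E_{\mathsf Q}|b|^2.\end{aligned}$$
Since $\ell_v-L_v$ is even, the first term equals $\mathbb E[\psi_V(S)-|h_V(S)|]$. Thus $I(VB;Y)-I(VB;S)$ is at least (14).

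If $V$ is independent of $S$, the procedure defines a memoryless channel from $V$ and the transmitter's qubit to $Y$, using only the current state. Apply (F2) with finer and finer quantizations of $Y$.

In general, also quantize $S$, average the conditional state of $(V,X,B)$ over each cell, and apply (F3). Quantization does not increase $I(VB;S)$. As the cells are refined, the joint state of $(V,B,Y)$ converges in trace norm by martingale convergence. Lower semicontinuity of mutual information completes the proof. ∎

### 6.2 Proof of Theorem 4

Take any finite $U$ and input $X$ as in (F1), with $\mathsf P_U(u)>0$ for all $u$. Let $\ell_u(y)=\ln(p(y|u)/\mathsf Q(y))$, where $p(y|u)$ is the conditional output density. Then
$$I(U;Y)\le\mathbb E\ell_U(Y)\le\mathbb E\psi_U(S).$$

**[Uniform bounds]** Fix $r$ with $\Pr(|S|>r)\le1/4$. Let $\mathcal G$ be the set of $u$ with $\Pr(|S|\le r\mid u)\ge1/2$. By Markov's inequality, $\mathsf P_U(\mathcal G)\ge1/2$.

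For $u\in\mathcal G$, both $p(y|u)$ and $\mathsf Q(y)$ lie between $\frac1{2\pi}e^{-(|y|+r)^2}$ and $\frac1\pi$. Hence
$$|\ell_u(y)|\le\ln2+(|y|+r)^2.$$
After Gaussian smoothing, $\psi_u$ and $\nabla h_u$ are bounded on each bounded set, uniformly over $u\in\mathcal G$ and over the choice of $(U,X)$. For the remaining $u$, the same estimate holds with some larger $r$, so Lemma 4 applies.

**[Choice of $V$]** In the causal case, let $V\sim\mathsf P_U$ be independent of $S$. In the non-causal case, let
$$\Pr(V=v|s)=\frac{\mathsf P_U(v)e^{\psi_v(s)}}{\zeta(s)},\qquad\zeta(s)=\sum_v\mathsf P_U(v)e^{\psi_v(s)}.$$
For this choice, $I(V;S)\le\mathbb E\ln\frac{\Pr(V|S)}{\mathsf P_U(V)}$. Together with the Gibbs variational inequality, this gives
$$\mathbb E\psi_V(S)-I(V;S)\ge\mathbb E\ln\zeta(S)\ge\mathbb E\psi_U(S)-I(U;S).$$
So in both cases the first two terms of (14) sum to at least $I(U;Y)-I(U;S)$.

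By Jensen's inequality, $e^{\psi_v(s)}\le\sum_x\mathbb E[e^{\ell_v(Y)}|x,s]$. Also $\sum_v\mathsf P_U(v)e^{\ell_v}\le2$, because every output density is at most $2\mathsf Q$. Hence $\zeta\le4$. In both cases, for $s$ in any fixed bounded set,
$$\Pr(V=v|s)\ge c\,\mathsf P_U(v)\qquad(v\in\mathcal G),\tag{15}$$
where $c>0$ does not depend on $(U,X)$.

**[The gain]** Take $b(y)=y$, so that $m(s)=s$. By restriction, we may assume that the rotation-invariant measure in the hypothesis is supported on an annulus $0<r_1\le|s|\le r_2$.

Each $h_v$ is continuous and satisfies $h_v(-s)=-h_v(s)$. It therefore vanishes at some angle $\theta_0$ on every circle about the origin. For $v\in\mathcal G$ and circles in the annulus, $|h_v|\le K|\theta-\theta_0|$. The angular average of the bracket in (14) is then at least
$$\frac1{2\pi}\int_0^1\Big(\sqrt{K^2\theta^2+\delta^2r_1^2}-K\theta\Big)d\theta\ge c'\delta^2\ln\frac1\delta$$
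for small $\delta$. The bracket is nonnegative everywhere. By (15), the rate (14) is at least
$$I(U;Y)-I(U;S)+\delta^2\Big(c''\ln\frac1\delta-\frac{1+\mathbb E|S|^2}2\Big),$$
where $c''>0$ depends only on the fading law. Fix $\delta$ so that the last term is positive, and take the supremum over $(U,X)$. ∎

### 6.3 Proof of Theorem 5

The output laws produced by randomized maps $s\mapsto x$ form a compact set of positive vectors. Let $p$ maximize $D(p\|\mathsf Q)$ on this set. Use Lemma 4 with constant $V$ and $\ell=\ln(p/\mathsf Q)$. By (F1),
$$C^{\rm C}\le D(p\|\mathsf Q)\le\mathbb E\psi(S).$$

Suppose that $h$ does not take both signs. At $\delta=0$, the measurement in Lemma 4 can then be chosen independently of the state. This gives $I(X;Y)=I(B;Y)\ge C^{\rm C}$ without CSIT, contrary to the hypothesis.

So the Lipschitz function $h$ is positive on a small ball and negative on a translate of it. It has a zero on every segment joining corresponding points, and the integral of $1/|h|$ along each segment diverges. By Fubini's theorem, $\mathbb E[1/|h(S)|]=\infty$.

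Let $b$ range over a basis of the real odd functions, with corresponding functions $m_b$. The two inputs are distinguishable in every state, so $\sum_bm_b(s)^2>0$ for all $s$. By compactness this sum is bounded away from zero. Hence some $b$ has $\mathbb E[m_b^2/|h|]=\infty$, with the convention $0/0=0$.

As $\delta\downarrow0$,
$$\delta^{-2}\Big(\sqrt{h^2+\delta^2m_b^2}-|h|\Big)\ \uparrow\ \frac{m_b^2}{2|h|}.$$
By monotone convergence, (14) exceeds $\mathbb E\psi(S)\ge C^{\rm C}$ for small $\delta>0$. ∎

## 7 Conclusion

The capacity advantage found in [3] is present at every SNR on two standard Gaussian models with BPSK inputs: the dirty tape channel with strong interference, and Rayleigh fading known only to the transmitter. On the second it persists with non-causal CSIT. On the first, one Bell pair per symbol gives the exact capacity for $a\le1/2$ and the asymptotically smallest gap to one bit as $a\to\infty$.

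We conjecture that $C^{\rm EA}(\{\pm a\})=R(a)$ for all $a$, but have not proved this for $a>1/2$. We have also not determined the size of the fading advantage, or whether entanglement helps the dirty tape channel at finite SNR under an average power constraint.

## Appendix A: Proof of Lemma 1

**[Achievability]** At each channel use, add a shared uniform dither on $[0,\Lambda)$ to both $S$ and $Y$, and reduce modulo $\Lambda$. Whatever the interference law, this gives $Y'=X+S'+Z \pmod\Lambda$ with $S'$ uniform.

Given a strategy, form the equally weighted direct sum of its $N$ translates by multiples of $\Lambda/N$. The value is unchanged. Since $\rho_y$ is continuous, the trace $p_N(y)$ of the new output matrix tends uniformly to 1.

Purify the new density matrix on $AB$. For each $s$ there is a measurement on $A$ that leaves $B$ in the prescribed unnormalized states. Measuring according to $S'$ and transmitting the outcome defines a memoryless channel from $A$ to $Y'$, implemented causally. Its mutual information is
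$$I(B;Y')=\operatorname{avg}D(\rho_y\|\rho)-\operatorname{avg}p_N\ln p_N.$$
Quantize $Y'$ finely, apply (F2), and let $N\to\infty$. This achieves the value of the strategy. In dimension one, the index of the translate is a classical input, and Shannon's coding theorem suffices. So every interference law has capacity at least $\sup_\Lambda\Gamma_\Lambda^\bullet$.

**[Converse]** Fano's inequality, the Holevo bound and the chain rule give
$$nR-o(n)\le I(W;Y^n|BQ)\le\sum_iI(WQY^{i-1}B;Y_i).$$
Take $i$ uniform, set $U=(i,W,Q,Y^{i-1})$, and drop the time index. Then $R\le I(UB;Y)+o(1)$.

By causality and no-signaling, $(U,B)$ is independent of $S$. Given $U=u$, the unnormalized states of $B$ associated with $X$ at $S=s$ therefore have a total mass that does not depend on $s$. Restrict $B$ to the support of this mass. In a classical scheme, $B$ is trivial.

Fix $\Lambda$. Since $S_0$ has a continuous density, the law of $tS_0$ is a mixture of uniform laws on intervals $[j\Lambda,(j+1)\Lambda)$ and a remainder of weight $\epsilon_t\to0$. Let $T$ label the component, with $T=*$ for the remainder. It is independent of $(U,B)$, so $I(UB;Y)\le I(UB;Y|T)$.

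Let $P$ be a bound on $\mathbb EX^2$. Revealing $S$ shows that the event $T=*$ contributes at most $\frac{\epsilon_t}2\ln(1+P/\epsilon_t)$, which tends to zero.

Given $T=j$, put $J=\lfloor Y/\Lambda\rfloor-j$. Then
$$I(UB;Y|T=j)\le I(UB;Y\bmod\Lambda\mid T=j)+H(J|T=j).$$
Replace the output marginal in the first term by the uniform law. This bounds it by the average over $U$ of the values of strategies of period $\Lambda$, and hence by $\Gamma_\Lambda^\bullet$.

If $J\ne0$, then either $|X+Z|>\sqrt\Lambda$ or $S$ is within $\sqrt\Lambda$ of an endpoint of its interval. Also $|J|\le\mathbb I[J\ne0]+|X+Z|/\Lambda$. Thus $\mathbb E[|J|\mid T\ne*]=O(\Lambda^{-1/2})$, uniformly over schemes once $\epsilon_t\le1/2$. An integer variable with vanishing absolute mean has vanishing entropy.

Letting $t\to\infty$ and then $\Lambda\to\infty$, the limit superior of the capacity is at most $\liminf_\Lambda\Gamma_\Lambda^\bullet$. Together with achievability, this proves the lemma. ∎

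## Appendix B: Proof of Lemma 3

We first note that
$$\ln(1+z)\le z-z^2/4\qquad(-1<z\le3/2).\tag{16}$$
Indeed, the right side minus the left has derivative $\frac{z(1-z)}{2(1+z)}$, vanishes at $0$, and is positive at $3/2$.

The lemma is immediate when $|u|\le1/3$. By symmetry, assume $\omega>0$. The maximizer satisfies $\omega_0^2=a\omega_0\cot(a\omega_0)$. Hence $\omega_0\le1$ and $\omega_0^2\ge\frac12\cot\frac12>0.91$. Write $\omega=\omega_0(1+z)$.

If $z>3/2$, then $\omega>2.3$. Since $\kappa\ge e^{-1/2}\sin a\ge0.58a$, we get $|u|\le\omega e^{-\omega^2/2}/0.58<1/3$.

If $-1<z\le3/2$, then $u>0$, and
$$\frac{d^2}{dz^2}\ln u=-\frac{a^2\omega_0^2}{\sin^2(a\omega)}-\omega_0^2\le-\frac1{(1+z)^2}-0.9.$$
Both $\ln u$ and its derivative vanish at $z=0$. Integrating twice and using (16) gives $w\triangleq-\ln u\ge0.7z^2$. Therefore
$$v=\cos(\pi z/2)\ge1-\pi^2z^2/8\ge1-1.77w.$$

We may assume $u>1/3$, so that $0\le w<1.1$. On this range, $\cosh w\le1+w^2/2+0.05w^3$ and $\sinh w\ge w+w^3/6$. Hence
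$$\frac{3u^2-1}{2u}=\cosh w-2\sinh w\le1-2w+\frac{w^2}2-0.28w^3\le1-1.77w\le v.$$
The second inequality uses $w/2-0.28w^2\le1/4.48<0.23$. ∎

## Appendix C: Proof of Theorem 3

The rate $\frac12\ln(1+P)-\frac12\ln\frac{2\pi e}{12}$ is classically achievable for every interference law [11].

For the converse, consider a strategy on $\mathcal X=\mathbb R$ with power $P_0=\operatorname{avg}_s\int x^2\operatorname{Tr}\rho(dx|s)$. Let $N$ be an independent uniform variable on $[-w/2,w/2]$. The density $\bar\varphi$ of $N+Z$ is at most $1/w$. Define $\bar\rho_y$ as in Definition 1 with $\bar\varphi$ in place of $\varphi$, so that $\bar\rho_y=\mathbb E\rho_{y-N}$.

Joint convexity of relative entropy, applied to the integral over $(s,x)$, gives
$$\operatorname{avg}D(\rho_y\|\rho)-\operatorname{avg}D(\bar\rho_y\|\rho)=\mathbb E\operatorname{avg}D(\rho_{y-N}\|\bar\rho_y)\le I(N;N+Z).\tag{17}$$
The right side is $\ln w-\frac12\ln(2\pi e)+o(1)$ as $w\to\infty$.

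For $t\ge0$, the states with $|y-s|\le wt/2$ contribute at most $t\rho$ to $\bar\rho_y$. Consequently,
$$\operatorname{avg}\operatorname{Tr}(\bar\rho_y-t\rho)_+\le\Pr\big(|X+Z+N|>wt/2\big).$$
Let $\xi=\xi_{\bar\rho_y}$ with $y$ uniform over a period. Then $\xi\ge0$, $\mathbb E\xi=1$, and
$$\mathbb E\xi^3=\int_0^\infty6t\,\mathbb E(\xi-t)_+\,dt\le\frac{12}{w^2}\mathbb E(X+Z+N)^2=\frac{12(P_0+1)+w^2}{w^2}.$$
By Lemma 2 and Jensen's inequality, $\operatorname{avg}D(\bar\rho_y\|\rho)=\mathbb E\,\xi\ln\xi\le\frac12\ln\mathbb E\xi^3$. With (17), the value of the strategy is at most
$$\frac12\ln\frac{12(P_0+1)+w^2}{w^2}+I(N;N+Z).\tag{18}$$

The converse in Appendix A used only a bound on $\mathbb EX^2$. Up to terms that vanish as $t\to\infty$ and then $\Lambda\to\infty$, it bounds the rate by an average of values of strategies with mean power at most $P/(1-\epsilon_t)$. Expression (18) is concave and increasing in $P_0$, so it bounds $C^{\rm EA}(P)$ when $P_0=P$. Taking $w=P^{1/4}$ gives
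$$C^{\rm EA}(P)\le\frac12\ln\frac{12P}{2\pi e}+o(1).\qquad∎$$
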